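\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{xcolor}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}

\definecolor{am}{rgb}{0.0, 0.6, 0.5}

\def\vecc{{\rm vec}}
\def\cov{{\rm cov}}
\def\diag{{\rm diag}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\CC{\mathbb{C}}

\newcommand{\dv}[1]{\ensuremath{\textcolor{am}{\bm{#1}}}}
\newcommand{\X}{\dv{X}}
\newcommand{\SM}{\dv{S}}
\newcommand{\T}{\dv{T}}
\newcommand{\Nz}{\dv{N_0}}
\newcommand{\NzT}{\dv{N_0^T}}
\newcommand{\Xii}{\dv{X^{(i)}}}
\newcommand{\He}[1]{\left\{#1\right\}^{\mathcal{S}}}
\newcommand{\finproof}{\hfill$\blacksquare$}

\begin{document}
\begin{frontmatter}

\title{A Direct Algebraic Proof of the S-Variable Condition for Covariance Stabilization}
\author{Claude}
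\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a simpler proof of the S-variable condition of Moussa and Peaucelle for the covariance stabilization of discrete-time linear systems with independent and identically distributed (i.i.d.) uncertainties in the state matrix. The proof consists of one congruence, which shows that a square matrix pencil is invertible on the closed unit disk, and one Schur complement. It needs no dual system, descriptor representation or Lyapunov theorem. It holds for an arbitrary multiplier, and it also shows that the matrix inverted to compute the gain is nonsingular, a point left implicit in the original proof. The polytopic version follows by convexity. As a by-product, for two choices of the multiplier (zero auxiliary matrices, or those given by a covariance-stabilizing initial gain), the Lyapunov matrix can be dropped. This reduces the size of the Linear Matrix Inequality (LMI) from $3n^2$ to $2n^2$, where $n$ is the state dimension, and adds no conservatism.
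\end{abstract}

\end{frontmatter}

\section{Introduction}
In Stochastic Model Predictive Control (SMPC), chance constraints are often tightened by means of the covariance of the state, which a feedback gain $K$ must keep bounded. When the state matrix is subject to i.i.d.\ uncertainties, this covariance obeys an exact deterministic recursion, derived in \cite{Moussa2025}. The matrix $M(K)$ of this recursion is quadratic in $K$, so the usual state-feedback LMIs cannot be applied to it directly.

A necessary and sufficient LMI for mean-square stabilization is available in \cite{Hosoe2019}. For $n$ states and $m$ inputs, its size can reach $n+n^2(n+m)$. Using the S-variable approach of \cite{Ebihara2015}, \cite{MP2025} obtained a condition of size $3n^2$ that is sufficient for the Schur stability of $M(K)$. This is the main result of their paper (Theorem~2 there), and its proof follows a Lyapunov function along the trajectories of a lifted dual system. The later work \cite{MPHF2026} shows that Schur stability of $M(K)$ is equivalent to mean-square stability, and extends the framework to random input matrices. Our comparison concerns the proof in \cite{MP2025}; we have not examined the proof of the extended design condition.

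The point of view taken here has classical roots. Cancelling a Lyapunov matrix by a frequency-dependent congruence is the easy direction of the Kalman--Yakubovich--Popov lemma, see \cite{Rantzer1996}. The reading of slack-variable LMIs in terms of positive polynomial matrices is developed in \cite{Henrion2003}. We borrow these ideas, but use no result of either paper.

The main contribution of this paper is a proof of the theorem of \cite{MP2025} by two matrix operations. The original proof is already short, and the simplification lies in the constructions and tools that are removed. A single invertibility statement now gives both the existence of the gain and the stability of $M(K)$. A secondary contribution, suggested by this proof, is a smaller LMI for the two multipliers recommended in \cite{MP2025}.

Section~\ref{Section:Problem} introduces the system, and Section~\ref{Section:background} outlines the existing proof. Section~\ref{Section:LMI} gives the new proof, followed by its consequences. Section~\ref{Section:Conclusion} concludes.

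\subsection{Notation}
We write $\mathbb{S}^n_+$ for the set of real symmetric positive definite $n\times n$ matrices, and $\prec$, $\preceq$ for the usual orderings of Hermitian matrices. The transpose and conjugate transpose of $H$ are $H^T$ and $H^*$. For square $H$, we set $\He{H}=H+H^*$, and call $H$ Schur stable if its spectral radius satisfies $\rho(H)<1$. The identity of size $n$ is $I_n$, and $I$ abbreviates $I_{n^2}$. The symbols $\otimes$, $\vecc$ and $\diag$ denote the Kronecker product, column stacking and block-diagonal concatenation. As in \cite{MP2025}, decision variables appear in \textcolor{am}{\textbf{bold green}} in the statements.

\section{Problem statement}\label{Section:Problem}
The system under study is
\begin{equation}
x_{k+1}=\left(A+\bar A(\xi_k)\right)x_k+Bu_k+w_k,
\end{equation}
with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and deterministic $x_0$. The sequences $\xi$ and $w$ are i.i.d.\ and mutually independent. Both $\bar A(\xi_k)$ and $w_k$ are centered and square integrable, and $\cov(w_k)=W$.

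Let $z_{k+1}=Az_k+Bv_k$, $z_0=x_0$, be a deterministic nominal trajectory, let $e_k=x_k-z_k$, and apply $u_k=Ke_k+v_k$. By \cite{Moussa2025}, the vector $\epsilon_k=\vecc(\cov(e_k))$ satisfies
\[
\epsilon_{k+1}=M(K)\epsilon_k+C\,\vecc(z_kz_k^T)+\vecc(W),
\]
where
\begin{align}
M(K)&=(A+BK)\otimes(A+BK)+C, \label{Eq:M}\\
C&=\E\left[\bar A(\xi_0)\otimes\bar A(\xi_0)\right]. \label{Eq:C}
\end{align}
The matrix $C$ is called $C_p^A$ in \cite{MP2025}. The recursion serves only to motivate the problem, which is to find $K$ such that $M(K)$ is Schur stable. Except in Section~\ref{Section:reduced}, $C$ may be any real $n^2\times n^2$ matrix.

\section{Related background}\label{Section:background}
The proof in \cite{MP2025} has the following steps.
\begin{enumerate}
\item[(i)] Pass to the dual system $\alpha_{k+1}^T=\alpha_k^TM(K)$.
\item[(ii)] Introduce an auxiliary signal, and rewrite the dynamics in a descriptor form that is affine in $K$.
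\item[(iii)] Multiply that form by $\diag(S\otimes I_n,I_n\otimes S)$ to express it in the decision variables $S$ and $T=KS$.
\item[(iv)] Evaluate the matrix inequality along the lifted trajectories.
\item[(v)] Conclude by Lyapunov's theorem.
\end{enumerate}
Step~(i) already involves $K=TS^{-1}$. The invertibility of $S$ is not among the stated hypotheses, so this route requires one further argument, which is not given there.

The proof below uses the product rule for $\otimes$ and the following consequence of block elimination: if $H_{22}$ is invertible, then
\begin{equation}
\det\begin{pmatrix}H_{11}&H_{12}\\H_{21}&H_{22}\end{pmatrix}
=\det H_{22}\,\det\left(H_{11}-H_{12}H_{22}^{-1}H_{21}\right).
\label{Eq:Schur}
\end{equation}
The last matrix is the Schur complement of $H_{22}$.

\section{LMI-based control design conditions}\label{Section:LMI}
The following statement is Theorem~2 of \cite{MP2025}, with the invertibility of $\SM$ made part of the conclusion.

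\begin{theorem}\label{Th:main}
Let $\X\in\mathbb{S}^{n^2}_+$, $\SM\in\R^{n\times n}$, $\T\in\R^{m\times n}$ and $\Nz\in\R^{3n^2\times 2n^2}$ satisfy
\begin{equation}
\diag(\X,-\X,0)\prec\He{N(\SM,\T)\NzT},
\label{LMI:main}
\end{equation}
where, with $G=A\SM+B\T$,
\[
N(\SM,\T)=
\begin{pmatrix}
-\SM\otimes I_n&0\\
C(\SM\otimes I_n)&I_n\otimes G\\
G\otimes I_n&-I_n\otimes\SM
\end{pmatrix}.
\]
Then $\SM$ is invertible, and $M(K)$ is Schur stable for $K=\T\SM^{-1}$.
\end{theorem}

\paragraph*{Proof}
For $\mu\in\CC$ with $|\mu|\le1$, let $R=\left(\begin{smallmatrix}I&\mu I&0\\0&0&I\end{smallmatrix}\right)$ and
\[
P(\mu)=RN(S,T)=
\begin{pmatrix}
(\mu C-I)(S\otimes I_n)&\mu I_n\otimes G\\
G\otimes I_n&-I_n\otimes S
\end{pmatrix}.
\]
Since $R$ has full row rank, multiplying (\ref{LMI:main}) by $R$ on the left and $R^*$ on the right gives
\begin{equation}
\He{P(\mu)(RN_0)^*}\succ\diag\left((1-|\mu|^2)X,\,0\right)\succeq0.
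\label{Eq:disk}
\end{equation}
Hence no $v\neq0$ satisfies $v^*P(\mu)=0$, that is, the square matrix $P(\mu)$ is invertible. As $P(0)$ is block triangular, $S$ is invertible. Thus $G=FS$ with $F=A+BK$, and the Schur complement of $-I_n\otimes S$ in $P(\mu)$ is
\[
(\mu C-I)(S\otimes I_n)+\mu\,(FS)\otimes F=(\mu M(K)-I)(S\otimes I_n).
\]
So $\mu M(K)-I$ is invertible for all $|\mu|\le1$, which means that $M(K)$ has no eigenvalue of modulus at least one.
\finproof

\begin{remark}
Steps (i), (ii), (iii) and (v) of Section~\ref{Section:background} are replaced by the one-line Schur complement. What remains of step~(iv) is that a left null vector cancels the term containing the multiplier. The gain is introduced only after the inequality has been used, which is why the invertibility of $S$ is just the case $\mu=0$. By (\ref{Eq:Schur}), the computation can be summarized, for any invertible $S$, as
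\begin{equation}
\det P(\mu)=(\det S)^{2n}\det\left(I-\mu M(K)\right).
\label{Eq:det}
\end{equation}
\end{remark}

\subsection{Comments on the multiplier $N_0$}
The proof assumes nothing about $N_0$. To obtain an LMI, \cite{MP2025} fix it in the form
\begin{equation}
N_0=\begin{pmatrix}
-I&0\\ C_0&I_n\otimes A_0\\ A_0\otimes I_n&-I
\end{pmatrix},
\label{Eq:N0}
\end{equation}
and observe that (\ref{LMI:main}) then forces $A_0\otimes A_0+C_0$ to be Schur stable. This can also be read from (\ref{Eq:disk}). That inequality makes $RN_0$ invertible for all $|\mu|\le1$, and the Schur complement of the lower right block of $RN_0$ is $\mu(A_0\otimes A_0+C_0)-I$.

\subsection{The polytopic case}
Suppose now that
\[
\left(A(\theta),B(\theta)\right)=\sum_{i=1}^L\theta^{(i)}\left(A^{(i)},B^{(i)}\right),
\]
where $\theta$ is an unknown point of the unit simplex $\mathbf{E}^L\subset\R^L$. Let $M(\theta,K)$ be the matrix (\ref{Eq:M}) for this pair, and let $N^{(i)}$ be the matrix $N$ for $(A^{(i)},B^{(i)})$. We recover Corollary~1 of \cite{MP2025} by the same convexity argument as theirs.

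\begin{corollary}
Let $\Xii\in\mathbb{S}^{n^2}_+$, $\SM\in\R^{n\times n}$, $\T\in\R^{m\times n}$ and $\Nz\in\R^{3n^2\times2n^2}$ satisfy, for $i=1,\ldots,L$,
\begin{equation}
\diag(\Xii,-\Xii,0)\prec\He{N^{(i)}(\SM,\T)\NzT}.
\label{LMI:polytopic}
\end{equation}
Then $\SM$ is invertible, and $M(\theta,\T\SM^{-1})$ is Schur stable for every $\theta\in\mathbf{E}^L$.
\end{corollary}

\paragraph*{Proof}
The matrix $N$ is affine in $(A,B)$. Summing (\ref{LMI:polytopic}) with weights $\theta^{(i)}$ therefore gives (\ref{LMI:main}) for $(A(\theta),B(\theta))$, with $X=\sum_i\theta^{(i)}X^{(i)}\succ0$. Theorem~\ref{Th:main} applies.
\finproof

\subsection{A condition without the Lyapunov matrix}\label{Section:reduced}
This subsection is a by-product, and the proofs above do not depend on it. At $\mu=1$, the matrix $X$ disappears from (\ref{Eq:disk}). For the multiplier (\ref{Eq:N0}), what remains is the following LMI in $(\SM,\T)$:
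\begin{equation}
\He{P(1)Q^T}\succ0,\qquad
Q=\begin{pmatrix}C_0-I&I_n\otimes A_0\\A_0\otimes I_n&-I\end{pmatrix}.
\label{LMI:reduced}
\end{equation}
For positive systems, it is a familiar principle that one frequency suffices, see for example \cite{Rantzer2016}. The same happens here for the two multipliers recommended in \cite{MP2025}.

We use the Perron--Frobenius theorem in the form given by \cite{Evans1978}: if a linear map on $\CC^{n\times n}$ sends Hermitian positive semidefinite matrices to Hermitian positive semidefinite matrices, then its spectral radius is one of its eigenvalues. When $C$ is given by (\ref{Eq:C}) and $F$ is real, this applies to $F\otimes F+C$, which represents the map
\[
Y\mapsto FYF^T+\E\left[\bar A(\xi_0)Y\bar A(\xi_0)^T\right].
\]

\begin{proposition}\label{Pr:reduced}
Let $C$ be given by (\ref{Eq:C}), and assume that either
\begin{enumerate}
\item[(a)] $A_0=0$ and $C_0=0$, or
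\item[(b)] $A_0=A+BK_0$ and $C_0=C$, where $M(K_0)$ is Schur stable.
\end{enumerate}
If $\SM\in\R^{n\times n}$ and $\T\in\R^{m\times n}$ satisfy (\ref{LMI:reduced}), then $\SM$ is invertible and $M(\T\SM^{-1})$ is Schur stable.
\end{proposition}

\paragraph*{Proof}
(a) Condition (\ref{LMI:reduced}) reads $\He{P(1)}\prec0$. Its lower right block gives $S+S^T\succ0$, so $S$ is invertible. Let $K=TS^{-1}$, $F=A+BK$ and $r=\rho(M(K))$. By Perron--Frobenius, $y^TM(K)=ry^T$ for some real $y\ne0$. The vector $v^T=\left(y^T,\;y^T(I_n\otimes F)\right)$ satisfies
\[
v^TP(1)=\left((r-1)\,y^T(S\otimes I_n),\;0\right).
\]
Therefore $(r-1)\,y^T(S\otimes I_n)y=v^TP(1)v<0$. Since $y^T(S\otimes I_n)y>0$, we get $r<1$.

(b) For $t\in[0,1]$, let $P_t=(1-t)Q+tP(1)$. This is the matrix $P(1)$ with $(S,G)$ replaced by
\[
(S_t,G_t)=(1-t)(I_n,A_0)+t(S,G).
\]
By (\ref{LMI:reduced}), $Q$ is invertible and
\[
\He{P_tQ^T}=2(1-t)QQ^T+t\He{P(1)Q^T}\succ0,
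\]
so $\det P_t\neq0$. When $S_t$ is invertible, put $F_t=G_tS_t^{-1}$ and $M_t=F_t\otimes F_t+C$. As in (\ref{Eq:det}),
\begin{equation}
\det P_t=(\det S_t)^{2n}\det(I-M_t).
\label{Eq:det_t}
\end{equation}
Let $J$ be the set of $t$ such that $S_t$ is invertible and $\rho(M_t)<1$. It is open in $[0,1]$ and contains $0$. On $J$, (\ref{Eq:det_t}) gives $|\det P_t|\le2^{n^2}(\det S_t)^{2n}$, and this bound extends to the closure of $J$. At any point $t$ of that closure, $S_t$ is thus invertible, and $\rho(M_t)\le1$ by continuity. By (\ref{Eq:det_t}), $1$ is not an eigenvalue of $M_t$, so Perron--Frobenius gives $\rho(M_t)<1$. Hence $J$ is also closed, and $1\in J$.
\finproof

\begin{remark}
For the same $A_0$ and $C_0$, every pair $(S,T)$ that is feasible for (\ref{LMI:main}) satisfies (\ref{LMI:reduced}), so no gain is lost. The LMI has size $2n^2$ instead of $3n^2$. The $n^2(n^2+1)/2$ unknowns in $X$ are removed, leaving $n^2+mn$. Since (\ref{LMI:reduced}) is affine in $(A,B)$, imposing it at the vertices with choice~(a) and a common pair $(S,T)$ covers the polytopic case.
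\end{remark}

\section{Conclusion}\label{Section:Conclusion}
The S-variable condition for covariance stabilization makes one square pencil invertible on the closed unit disk. The value of this pencil at the origin shows that the gain is well defined, and its Schur complement shows that $M(K)$ is Schur stable. Under the assumptions of Proposition~\ref{Pr:reduced}, the inequality at $\mu=1$ alone is enough. A numerical evaluation of this smaller LMI is left for future work.

\end{document}
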